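\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{example}{Example}[section]
\newtheorem{Problem}{PROBLEM}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\def\proof{\noindent\textsc{Proof.} }
\def\foorp{\hfill$\square$\medskip}

\title{The Complexity of Computing Multiple Roots\\ and Numerical GCDs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The numerical factorization of a univariate polynomial asks for a nearest polynomial among those with the fewest distinct roots within a tolerance. This paper gives a deterministic algorithm that, for every polynomial of degree $n$ and norm at most one and every bound on the number of distinct roots, attains the globally minimal distance up to an additive error $\eta$ in time $\exp O(\log n\,\log^2(n/\eta))$. No assumption on conditioning is needed. The same bound holds for the numerical greatest common divisor. Under the Exponential Time Hypothesis, time $\exp o(\log^2 n/(\log\log n)^4)$ is insufficient for either problem at a certain accuracy $\eta=n^{-O(1)}$, so that their complexity at this accuracy is quasi-polynomial and not polynomial. When the number of digits is unrestricted both problems are NP-hard, and identifying the multiplicities remains NP-hard for data errors exponentially smaller than the critical gap of Wu and Zeng.
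\end{abstract}

\section{Introduction}

Multiple roots and common divisors are destroyed by almost every perturbation of the coefficients. Kahan \cite{Kahan} observed that multiple roots nevertheless behave well along the manifold of polynomials with the same multiplicities. Wu and Zeng \cite{WZ} built a complete regularization on this observation. Their {\em numerical factorization} selects the manifold of highest codimension within a tolerance of the data and then the nearest point on it. They proved that it is well posed near the underlying polynomial, and that the selected manifold is the correct one when the tolerance lies between the data error and half of a {\em critical gap}. Their theory does not tell how much work it takes to find that manifold. The following example indicates what kind of work is involved.

\begin{example}\label{ex}\em
For $0<\gamma\ll\rho\ll1$ and an integer $B$, consider
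\[
f~=~(x-\rho)^2(x-2\rho)^2(x-4\rho)^2(x-8\rho)^2+\gamma\,(x^2-B\rho x).
\]
Its roots come in four close pairs. Let $d_k$ be the size of the smallest perturbation that leaves at most $8-k$ distinct roots. The analysis in \S\ref{s:geo} and \S\ref{s:np} gives the following leading terms, as $\rho\to0$, of $\lim_{\gamma\to0}d_k/\gamma$.
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
 & $k=1$ & $k=2$ & $k=3$\\ \hline
$B=6$ & $5\rho^2$ & $8\rho^2$ & $1$\\
$B=7$ & $6\rho^2$ & $\rho$ & $1$\\ \hline
\end{tabular}
\end{center}
Within the tolerance $10\gamma\rho^2$, the numerical factorization has two double roots for $B=6$ and one for $B=7$. Both answers hold with a wide margin. They differ because $6$ is a sum of two of the numbers $1,2,4,8$ and $7$ is not. \foorp
\end{example}

Thus the clusters of roots cannot be examined one at a time, and there are exponentially many ways to merge them. We show that an exponential search can be avoided all the same. The main cost comes from the number of digits, and the degree contributes only quasi-polynomially. There are three results.

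First, for every polynomial of degree $n$ and norm at most one, all the distances $d_k$ and polynomials attaining them can be computed up to an additive error $\eta$ in time
\[
\exp\,O\big(\log n\,\log^2(n/\eta)\big)
\]
(Global Approximation Theorem, \S\ref{s:alg}). The theorem also covers the numerical greatest common divisor (GCD) of two univariate polynomials. It extends to the numerical factorization in a fixed number of variables when all degrees but one are fixed. The algorithm recovers the underlying structure on the whole window of Wu and Zeng, apart from the margin $\eta$.

Second, quasi-polynomial time is necessary under the Exponential Time Hypothesis. For a certain $\eta=n^{-O(1)}$, no algorithm computes the distances in time $\exp o(\log^2n/(\log\log n)^4)$ (Quasi-Polynomial Lower Bound Theorem, \S\ref{s:eth}). Under that hypothesis and at that accuracy, the two problems are therefore neither solvable in polynomial time nor NP-hard.

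Third, both problems are NP-hard when the number of digits is unrestricted. Finding the multiplicities is NP-hard even if they are at most two and the data error is exponentially smaller than the critical gap. Wu and Zeng remarked that this gap seems hard to estimate, and estimating it is NP-hard as well (Hardness Theorem, \S\ref{s:np}).

Earlier algorithms are of two kinds. Methods based on singular values and local refinement \cite{CGTW,EGL,KYZ,Z05,Z11} are fast, but their guarantees, where available, require a gap between singular values or a good initial iterate. Global methods begin with Karmarkar and Lakshman \cite{KL}, whose running time is polynomial for one common or double root and exponential in the degree of the common divisor. Zhi and Wu \cite{ZW} and Li and Zhi \cite{LZ} developed this approach for prescribed multiplicities. We know of no earlier algorithm with a guarantee for all inputs and all $k$ whose time is subexponential in $n$, and of no hardness result for either univariate problem. A related univariate problem, rational approximation in $H_\infty$, was recently proved NP-hard \cite{Hinf}.

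Several of our tools are borrowed. The local expansions in \S\ref{s:exp} are those of the fast multipole method of Greengard and Rokhlin \cite{GR}. We use them as the states of a dynamic program, in the spirit of Arora's geometric approximation schemes \cite{Arora}. The lower bounds rest on the fact, proved in \S\ref{s:geo}, that near a polynomial with many double roots the numerical factorization becomes a metric form of Reed--Solomon decoding. The encoding of subset sums in such decoding problems is due to Guruswami and Vardy \cite{GV} and Cheng and Murray \cite{CM}. Grouping the variables of a formula into blocks of square-root size is a familiar route to quasi-polynomial lower bounds, as in \cite{AIM}.

\section{Preliminaries}\label{s:pre}

Let $\PP^n$ be the space of polynomials in $\C[x]$ of degree at most $n$. The norm of a polynomial, or of a pair of polynomials, is the Euclidean norm of all its coefficients. We write $\ii=\sqrt{-1}$ and assume $n\ge2$. Inputs have rational real and imaginary parts, algorithms are deterministic, and time is counted in bit operations.

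We recall the notions of \cite{WZ}. The degree of a polynomial in $\ell$ variables is the vector $\mathbf m$ of its degrees in each variable, and $\langle\mathbf m\rangle=\prod(m_j+1)$. The polynomials of degree $\mathbf m$ whose distinct irreducible factors have given degrees $\mathbf m_1,\dots,\mathbf m_s$ and given multiplicities form a {\bf factorization manifold} of dimension
\begin{equation}\label{dim}
1+\sum_{j=1}^s\big(\langle\mathbf m_j\rangle-1\big).
\end{equation}
The codimension of this manifold is the {\bf singularity} of its members. In one variable, the singularity is the degree minus the number of distinct roots. We use the following consequence of the Factorization Manifold Embedding Theorem in \cite{WZ}.
\begin{itemize}
\item[(E)] If $p$ has degree $\mathbf m$ and lies in the closure of a factorization manifold $\mathscr F$ of degree $\mathbf m$, then either $p\in\mathscr F$ or the singularity of $p$ exceeds the codimension of $\mathscr F$.
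\end{itemize}
The {\bf critical gap} $\theta_p$ is the distance from $p$ to the union of those manifolds of its degree whose closures do not contain $p$.

For a polynomial $f$, let $\X_k$ be the set of polynomials with the same degree as $f$ and singularity at least $k$. For a pair $(f_1,f_2)$ of nonconstant univariate polynomials of degrees $n_1,n_2\le n$, let $\Y_k$ be the set of pairs of the same degrees whose GCD has degree at least $k$. We consider only those $k$ for which these sets are nonempty, and put
\[
d_k(f)=\inf_{p\in\X_k}\|f-p\|,\qquad
d_k(f_1,f_2)=\inf_{(p_1,p_2)\in\Y_k}\|(f_1,f_2)-(p_1,p_2)\|.
\]
The {\bf numerical factorization} of $f$ within $\epsilon$ is the factorization of a nearest point of $\X_k$, for the largest $k$ with $d_k(f)<\epsilon$. The {\bf numerical GCD} \cite{Z11} is defined in the same way from $\Y_k$. Both lead to the following problem.

\begin{Problem}[Global Approximation Problem]\label{prob}
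Given $f$ with $\|f\|\le1$, an integer $k$ and $0<\eta<\frac12$, find $p\in\X_k$, in factored form, such that
\[
\|f-p\|~\le~d_k(f)+\eta.
\]
If $f$ is a pair, find $p\in\Y_k$ with the same property.
\end{Problem}

Three standard inequalities will be used. Call a linear polynomial {\bf normalized} if it is $x-w$ or $1-wx$ with $|w|\le1$. A polynomial $p$ of degree $n$ is a constant $\alpha$ times a product of normalized factors, and $|\alpha|$ is its Mahler measure. Hence \cite{Mahler}
\begin{equation}\label{mahler}
2^{-n}\|p\|~\le~|\alpha|~\le~\|p\|.
\end{equation}
For a product of degree $\mathbf m$ in $\ell$ variables, the same source gives
\begin{equation}\label{gelfond}
\|g_1\|\cdots\|g_s\|~\le~2^{m_1+\dots+m_\ell}\,\|g_1\cdots g_s\|.
\end{equation}
Finally, if a normalized factor $l$ divides $p\in\PP^n$, then
\begin{equation}\label{div}
\|p/l\|~\le~n\,\|p\|.
\end{equation}
Indeed, $p/(1-wx)$ is a truncation of $\sum_{j<n}w^jx^jp$, and the case $l=x-w$ follows by reversing the coefficients.

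\section{Local expansions of linear factors}\label{s:exp}

Throughout this section and the next, $b=\log(n/\eta)$, and $\delta$ is the largest power of two below $\eta/(C_0n^2)$ for a sufficiently large constant $C_0$. A {\bf grid factor} is a normalized factor with $w\in\delta\Z[\ii]$ and $0<|w|\le1-\delta$. A {\bf grid polynomial of length $s$} is an expression
\begin{equation}\label{grid}
p~=~e^{c}\,l_1^{k_1}\cdots l_s^{k_s},\qquad k_t\ge1,\quad k_1+\dots+k_s=n,
\end{equation}
where the $l_t$ are grid factors, not necessarily distinct, and $c\in\delta\Z[\ii]$ satisfies $|c|\le C_0(n+b)$. If $s\le n-k$, then $p\in\X_k$.

Roots can be extremely sensitive to coefficients. Only the opposite dependence matters here, and it is mild.

\begin{lemma}\label{l:round}
Let $f\in\C[x]$ have degree $n$ and $\|f\|\le1$. Some grid polynomial $p$ of length at most $n-k$ satisfies $\|f-p\|\le d_k(f)+O(n^2\delta)$.
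\end{lemma}

\proof
The set $\X_k$ is invariant under nonzero scaling, so $d_k(f)\le1$. Choose $p\in\X_k$ with $\|f-p\|\le d_k(f)+\delta$, and scale it up to norm $\delta$ if its norm is smaller. Then $\delta\le\|p\|\le3$. Write $p=\alpha\prod l_t^{k_t}$ with at most $n-k$ normalized factors.

Every point of the closed unit disc is within $4\delta$ of an admissible grid value $w$. Replace the $n$ linear factors by grid factors one at a time, treating equal factors alike. By (\ref{div}), each replacement changes the current polynomial by at most $4n\delta$ times its norm. The total change is at most $3((1+4n\delta)^n-1)=O(n^2\delta)$. By (\ref{mahler}), a logarithm of $\alpha$ is within $\delta$ of an admissible $c$, and replacing $\alpha$ by $e^c$ costs $O(\delta)$ more.
\foorp

Let $N$ be the least power of two exceeding $n$ and let $\omega_j=e^{2\pi\ii j/N}$. By Parseval's identity,
\begin{equation}\label{pars}
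\|f-p\|^2~=~\frac1N\sum_{j=0}^{N-1}|f(\omega_j)-p(\omega_j)|^2 .
\end{equation}
We call the integers $0,\dots,N-1$ {\bf sites} and measure distances between them cyclically. If the root of a grid factor $l$ has argument $\psi$, we assign to $l$ a site $\sigma(l)$ within cyclic distance one of $N\psi/2\pi$.

A {\bf block} is a set of sites of the form $I=\{a2^\nu,\dots,(a+1)2^\nu-1\}$. Its local coordinate is $y_I(t)=2(t-t_I)/|I|$, where $t_I$ is its midpoint. Thus $|y_I(j)|<1$ for $j\in I$. Its {\bf window} $\hat I$ consists of the sites at distance less than $5|I|$ from $I$.

For a site $\sigma$, consider the blocks that are singletons or lie at distance at least $2|I|$ from $\sigma$. Let $\W(\sigma)$ be the collection of maximal blocks among these. It is a partition of the sites. The parent of a block $I\in\W(\sigma)$ is at distance less than $4|I|$ from $\sigma$, and therefore
\begin{equation}\label{window}
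I\in\W(\sigma)\quad\Longrightarrow\quad\sigma\in\hat I .
\end{equation}

\begin{lemma}\label{l:exp}
There is an integer $J=O(b)$ with the following property. For each grid factor $l$ and each $I\in\W(\sigma(l))$ one can compute, in time polynomial in $n/\eta$, a polynomial $P_{l,I}$ of degree at most $J$ such that
\[
l(\omega_j)=\exp\big(P_{l,I}(y_I(j))+\xi_j\big),\qquad|\xi_j|\le\delta/n,\qquad\mbox{for all }j\in I.
\]
The coefficients of $P_{l,I}$ lie in $2^{-J}\Z[\ii]$ and have modulus $O(b)$.
\end{lemma}

\proof
Put $\phi=2\pi t/N$. According to the type of $l$, a logarithm of $l(e^{\ii\phi})$ is $g$ or $\ii\phi+g$, where
\[
g~=~\mathrm{Log}\big(1-|w|e^{\pm\ii(\phi-\psi)}\big).
\]
For real $t$ we have $|g|\le\log(1/\delta)+\pi$. If $I$ is a singleton, it suffices to round this logarithm at its one site.

Otherwise, the cyclic distance from $t_I$ to $N\psi/2\pi$ is at least $2|I|-1\ge|I|$. For complex $t$ with $|y_I(t)|<2$, the number $|w|e^{\pm\ii(\phi-\psi)}$ is then not a positive real. Hence $g$ is a holomorphic function $\sum g_\nu y^\nu$ of $y=y_I(t)$ in the disc $|y|<2$, with $|\mathrm{Im}\,g|\le\pi$. Expressing the Taylor coefficients as Fourier coefficients of $\mathrm{Im}\,g$ on circles gives $|g_\nu|\le2\pi\,2^{-\nu}$ for $\nu\ge1$.

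The term $\ii\phi$ is linear in $y$ with bounded coefficients. Truncating at degree $J$ and rounding the coefficients causes an error of at most $(J+8)2^{-J}$ for $|y|\le1$. This is below $\delta/n$ for some $J=O(b)$.
\foorp

For the grid polynomial (\ref{grid}), define the {\bf field} of a block $I$ by
\begin{equation}\label{field}
A_I~=\sum_{t\,:\;I\in\W(\sigma(l_t))}k_t\,P_{l_t,I},
\end{equation}
and define the {\bf cost} of the site $j$ by
\begin{equation}\label{cost}
E_j~=~\frac1N\Big|f(\omega_j)-\exp\Big(c+\sum_{I\ni j}A_I(y_I(j))\Big)\Big|^2 .
\end{equation}
Each factor contributes to exactly one block containing $j$. By Lemma~\ref{l:exp}, the exponential in (\ref{cost}) equals $p(\omega_j)e^{\xi}$ with $|\xi|\le\delta$. It follows from (\ref{pars}) that
\begin{equation}\label{costerr}
\Big|\Big(\sum_jE_j\Big)^{1/2}-\|f-p\|\Big|~\le~2\delta\|p\|~\le~2\delta\,(1+\|f-p\|).
\end{equation}
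The fields and all their partial sums lie in an explicit set $\mathcal R$, consisting of the polynomials of degree at most $J$ with coefficients in $2^{-J}\Z[\ii]$ of modulus $O(nb)$. An element of $\mathcal R$ occupies $O(b^2)$ bits.

\section{Computation of numerical factorizations}\label{s:alg}

By (\ref{window}), the field of a block is produced and used only inside its window. A sweep around the circle thus needs to remember only a few fields at a time.

\begin{theorem}[Global Approximation Theorem]\label{t:alg}
For univariate polynomials of degree $n$, and for pairs of degrees at most $n$, Problem~{\em\ref{prob}} can be solved in time $\exp O(\log n\,\log^2(n/\eta))$, in addition to time polynomial in the length of the input.
\end{theorem}

\proof
Call a block $I$ {\em live} at the site $j$ if $\min\hat I\le j\le\max\hat I$. A window is a cyclic interval, so the window of a live block contains $j$ or $0$. Each site lies in the windows of at most $11$ blocks of each size. Hence $O(\log n)$ blocks are live at any site.

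Consider the following sequence of choices. Choose an admissible $c$, and set a degree counter and a length counter to zero. Then perform four steps for each $j=0,\dots,N-1$.
\begin{enumerate}
\item For every block with $\min\hat I=j$, choose $A_I\in\mathcal R$ and set $B_I=0$.
\item Repeat the following zero or more times, keeping the degree counter at most $n$. Choose a grid factor $l$ with $\sigma(l)=j$ and a multiplicity $\kappa\ge1$. Add $\kappa P_{l,I}$ to $B_I$ for all $I\in\W(j)$. Add $\kappa$ to the degree counter and one to the length counter.
\item Pay the cost (\ref{cost}), computed from the chosen $A_I$.
\item For every block with $\max\hat I=j$, require $B_I=A_I$ and discard both.
\end{enumerate}
At the end, require that the degree is $n$ and the length is at most $n-k$.

The blocks used in step 2 are live by (\ref{window}), and those used in step 3 are live because $I\subset\hat I$. At step 4 all terms of (\ref{field}) have been added to $B_I$. Therefore a sequence that meets all requirements describes a grid polynomial of length at most $n-k$, its $A_I$ are the fields of that polynomial, and it pays $\sum_jE_j$. Conversely, every such grid polynomial arises from some sequence.

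The available choices and payments depend only on the current {\em state}. It consists of $j$, the step, the constant $c$, the two counters, and $A_I,B_I$ for the live blocks. The factors already chosen are not part of it. A state occupies $O(b^2\log n)$ bits. The states and choices thus form a directed graph of size $\exp O(b^2\log n)$, which is acyclic because each repetition in step 2 raises the degree counter.

Compute the values $f(\omega_j)$ once to sufficient accuracy, and compute the payments up to $\delta^2/N$. Each payment takes time polynomial in $n/\eta$. Find a cheapest path and let $p$ be its grid polynomial. Lemma~\ref{l:round} and (\ref{costerr}) give $\|f-p\|\le d_k(f)+O(n^2\delta)$. This remains true when $e^c$ is replaced by a Gaussian rational with relative error at most $\delta$. The error term is at most $\eta$ by the choice of $C_0$.

For a pair, let each linear factor carry one of the multiplicity vectors $(1,0)$, $(0,1)$, $(1,1)$. Up to two nonzero constants, the members of $\Y_k$ are exactly the pairs given by lists of at most $n_1+n_2-k$ factors with total multiplicity $(n_1,n_2)$. The proof of Lemma~\ref{l:round} applies to both components, with common factors rounded alike. Run the same sweep with one length counter, and with a separate constant, degree counter and set of fields for each component. The cost is the sum of the two costs, and the size of a state at most doubles.
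\foorp

\begin{cor}\label{c:multi}
Fix $\ell$ and $m_2,\dots,m_\ell$. For polynomials of degree $(n,m_2,\dots,m_\ell)$, Problem~{\em\ref{prob}} can be solved within the time bound of Theorem~{\em\ref{t:alg}}. The constants depend on the fixed quantities, and the factors in the output are not necessarily irreducible.
\end{cor}

\proof
Denote the variables by $x$ and $\mathbf y$. A polynomial of the given degree has the form $p=u(x)\prod g_i^{\kappa_i}$, where the $g_i$ are the $O(1)$ irreducible factors involving $\mathbf y$. Enumerate the $n^{O(1)}$ possibilities for their degrees and multiplicities. The degrees that occur are unit vectors or have at least two nonzero entries, and irreducible polynomials are dense in each of them.

For each possibility, (\ref{dim}) turns the condition $p\in\X_k$ into an upper bound on the number of distinct roots of $u$. If we allow arbitrary $g_i$ of the chosen degrees, the product stays in the closure of a manifold of codimension at least $k$. By (E) it still belongs to $\X_k$.

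The unknowns are now $O(1)$ univariate polynomials: $u$ and the coefficients $g_{i\alpha}(x)$ of the monomials $\mathbf y^\alpha$ in the $g_i$. In a nearly optimal $p$, normalize $\|g_i\|=1$. Then $\|u\|\le2^{O(n)}$ by (\ref{gelfond}). Changing $p$ by at most $\delta$, we can give every unknown its full degree and a norm between $2^{-O(n)}\delta$ and $2^{O(n)}$. The logarithms of their Mahler measures are then $O(n+b)$.

Expand $p$ as a sum of $O(1)$ terms $T(x)\mathbf y^\beta$, where each $T$ is a product of unknowns and has degree $n$. Inequality (\ref{gelfond}) in the variables $\mathbf y$ gives
\[
|T(x)|~=~O\big(\|p(x,\cdot)\|\big)\qquad\mbox{for every }x\in\C .
\]
In particular $\|T\|=O(\|p\|)$. By the proof of Lemma~\ref{l:round} applied to each $T$, rounding all unknowns to the grid changes $p$ by $O(n^2\delta)$. The same bound shows that errors of size $\delta$ in the logarithms of the unknowns at $\omega_j$ change $p(\omega_j,\cdot)$ by $O(\delta)\|p(\omega_j,\cdot)\|$.

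Define $E_j$ with the coefficient norm in $\mathbf y$ in place of the modulus. Then (\ref{costerr}) holds with $O(\delta)$ in place of $2\delta$. The sweep applies with a separate constant, degree counter and set of fields for each unknown, and a length counter for $u$.
\foorp

\begin{cor}[Recovery Theorem]\label{c:rec}
In the setting of Theorem~{\em\ref{t:alg}} or Corollary~{\em\ref{c:multi}}, let $f$ and $\tilde f$ be polynomials of the same degree with $\|f\|\le1$ and
\[
\|f-\tilde f\|+\eta~<~\epsilon~\le~\tfrac12\theta_{\tilde f}.
\]
Let $p_k$ be the output for the index $k$, and take the largest $k$ with $\|f-p_k\|<\epsilon$. Then $p_k$ lies on the factorization manifold of $\tilde f$, and $\|f-p_k\|\le\|f-\tilde f\|+\eta$.
\end{cor}

\proof
Let $\tilde k$ be the singularity of $\tilde f$. Since $\|f-p_{\tilde k}\|\le\|f-\tilde f\|+\eta<\epsilon$, we have $k\ge\tilde k$. Moreover $\|p_k-\tilde f\|<2\epsilon\le\theta_{\tilde f}$, so $\tilde f$ lies in the closure of the manifold of $p_k$. That manifold has codimension at least $k$. By (E) it contains $\tilde f$, and $k=\tilde k$.
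\foorp

The factorization is locally Lipschitz continuous on each manifold \cite{WZ}. The factors of $p_k$ consequently have forward error $O(\|f-\tilde f\|+\eta)$ once this quantity is small, with constants depending on $\tilde f$.

\section{Geometry near a polynomial with many double roots}\label{s:geo}

Let $q$ and $h$ be coprime and squarefree. Near $q^2h$, the set $\X_k$ has one branch for each choice of $k$ roots of $q$ that remain double. To first order, the distance to a branch is given by an interpolation problem. For $r\in\PP^n$ and a set $S$ of roots of $q$, put
\[
D(S)=\min\big\{\|e\|~\big|~e\in\PP^n,\ e=r\mbox{ on }S\big\},\qquad D_k=\min_{|S|=k}D(S).
\]
Both lower bounds need the first order approximation with polynomial control of the error.

\begin{lemma}[Linearization Lemma]\label{l:lin}
There is an absolute integer constant $C$ with the following property. Let $n=2\deg q+\deg h$ and $r\in\PP^n$. Let $H\ge n$ be an upper bound for $\|q\|$, $\|h\|$ and $\|r\|$. Assume that every root $z$ of $qh$ satisfies $|z|\le1$ and $|(qh)'(z)|\ge1/H$. Let $0<\gamma\le H^{-C}$ and $1\le k\le\deg q$. Then:
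\begin{itemize}
\item[\em(i)] Every member of $\PP^n$ within $H^{-C}$ of $q^2h$ has degree $n$ and only simple and double roots.
\item[\em(ii)] $|d_k(q^2h+\gamma r)-\gamma D_k|\le H^C\gamma^2$.
\item[\em(iii)] If $\deg r=n$, then $|d_k(q,\gamma r)-\gamma D_k|\le H^C\gamma^2$.
\end{itemize}
\end{lemma}

\proof
Write $U\lesssim V$ for $U\le H^{O(1)}V$ with an absolute exponent, and put $f_0=q^2h$. On the disc $|x|\le1+1/n$, any $p\in\PP^n$ and its first three derivatives are $\lesssim\|p\|$. The hypothesis on $(qh)'$ therefore implies that the roots of $qh$ are at mutual distances $\gtrsim1$. It also implies that $|q'|,|f_0''|\gtrsim1$ at the roots of $q$, and that $|f_0'|\gtrsim1$ at the roots of $h$.

By Taylor's formula, we can surround the roots of $qh$ by disjoint discs of a common radius $\gtrsim1$, at most $1/n$, so that $|f_0|\gtrsim1$ on their boundaries and
\begin{equation}\label{taylor}
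|q(x)|\gtrsim|x-z|,\qquad|f_0'(x)|\gtrsim|x-z|,\qquad|f_0(x)|\lesssim|x-z|^2
\end{equation}
in the disc about each root $z$ of $q$. Let $W\in\PP^n$ have norm below a suitable negative power of $H$. By Rouch\'e's theorem, $f_0+W$ has two roots in each disc about a root of $q$ and one in each disc about a root of $h$. This proves (i).

Put $f=f_0+\gamma r$. For the lower bound in (ii), it suffices to consider $p=f_0+W\in\X_k$ with $\|f-p\|\le\gamma H$, because $f_0\in\X_k$. Then $\|W\|\lesssim\gamma$, and $p$ has double roots in $k$ of the discs. Let $S$ be the set of their centers. If $\hat z$ is the double root near $z\in S$, then $f_0'(\hat z)=-W'(\hat z)$, and (\ref{taylor}) gives $|\hat z-z|\lesssim\gamma$. Hence
\begin{equation}\label{small}
|W(z)|~\le~|f_0(\hat z)|+|W(\hat z)-W(z)|~\lesssim~\gamma^2\qquad(z\in S).
\end{equation}
By (\ref{div}), the Lagrange polynomials $L_z=q/((x-z)q'(z))$ have norms $\lesssim1$. The polynomial $\gamma r-W+\sum_{z\in S}W(z)L_z$ agrees with $\gamma r$ on $S$. Thus
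\begin{equation}\label{lower}
\gamma D_k~\le~\|\gamma r-W\|+H^{O(1)}\gamma^2,
\end{equation}
and $\gamma r-W=f-p$.

For the upper bound, let $|S|=k$ and let $e\in\PP^n$ agree with $r$ on $S$, with $\|e\|\le H$. A minimizer has this property. Then $W=\gamma(r-e)$ vanishes on $S$. Expand in partial fractions over the roots of $qh$:
\[
\frac W{f_0}~=~c_0+\sum_z\Big(\frac{\alpha_z}{x-z}+\frac{\beta_z}{(x-z)^2}\Big).
\]
Here $\beta_z=0$ if $z\in S$ or $h(z)=0$. Cauchy's formula on the discs gives $|\alpha_z|,|\beta_z|\lesssim\gamma$, and the maximum principle outside the discs gives $|c_0|\lesssim\gamma$. Define
\begin{equation}\label{construct}
p~=~f_0\,(1+c_0)\prod_{z\in S}\Big(1+\frac{\alpha_z}{2(x-z)}\Big)^2\prod_{z\notin S}\Big(1+\frac{\alpha_z}{x-z}+\frac{\beta_z}{(x-z)^2}\Big).
\end{equation}
This is a polynomial of degree $n$ divisible by the square of a polynomial of degree $k$, so $p\in\X_k$. On the circle $|x|=1+1/n$, the deviations of all the parentheses from one have total modulus $\lesssim\gamma$. Expanding the product gives $|p-f_0-W|\lesssim\gamma^2$ there, and hence on the unit circle. Consequently $\|f-p\|\le\gamma\|e\|+H^{O(1)}\gamma^2$, which completes (ii).

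For (iii), the pair $(q,\gamma(r-e))$ lies in the closure of $\Y_k$, which gives the upper bound. Conversely, let $(\hat q,W)\in\Y_k$ be within $2\gamma H$ of $(q,\gamma r)$. By (\ref{taylor}) and Rouch\'e's theorem, $\hat q$ has one simple root at distance $\lesssim\gamma$ from each root of $q$, and no other roots. The polynomial $W$ vanishes at $k$ of them, and $\|W\|\lesssim\gamma$. Hence $|W(z)|\lesssim\gamma^2$ at $k$ roots $z$ of $q$, and (\ref{lower}) follows as before.
\foorp

If $\deg r<n$, we apply (iii) to $r+x^{n-\deg q}q$, which has degree $n$ and the same values $D_k$.

\section{Hardness at high precision}\label{s:np}

\begin{theorem}[Hardness Theorem]\label{t:np}
Fix a positive integer $c$. The following tasks are NP-hard for polynomials in $\Q[x]$ of degree $n$ and rational tolerances $\epsilon>0$, all written in binary.
\begin{itemize}
\item[\em(i)] Given $f$, $k$ and $\epsilon$, distinguish $d_k(f)<\epsilon$ from $d_k(f)\ge2^{n^c}\epsilon$. The same holds for pairs of degrees at most $n$.
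\item[\em(ii)] Given $f$ and $\epsilon$, and the promise that some $\tilde f$ of degree $n$ with only simple and double roots satisfies
\[
\|f-\tilde f\|~<~\epsilon~\le~2^{-n^c}\theta_{\tilde f},
\]
find the number of double roots of $\tilde f$.
\item[\em(iii)] Given $g$ exactly, estimate $\theta_g$ within a factor $2^{n^c}$.
\end{itemize}
\end{theorem}

\proof
Given distinct integers $a_1,\dots,a_m$, an integer $B$ and $2\le t<m$, it is NP-complete to decide whether $t$ of the $a_i$ sum to $B$. This follows from exact cover by three-element sets, by reading the indicator vectors of the sets as integers in base $m+1$. Put
\[
n=2m,\qquad M=\max\{m,|B|,|a_1|,\dots,|a_m|\},\qquad A=(2M)^m,\qquad\rho=\frac{2^{-n^c}}{16A},
\]
\[
q=\prod_{i=1}^m(x-\rho a_i),\qquad h=1,\qquad r=x^t-\rho Bx^{t-1}.
\]
For a set $S$ of roots of $q$, let $q_S=\prod_{z\in S}(x-z)$, and let $\Sigma_S$ be the sum of the corresponding $a_i$.

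If $|S|=t-1$, put $e=r-(x+\rho(\Sigma_S-B))\,q_S$. If $|S|=t$ and $\Sigma_S=B$, put $e=r-q_S$. In both cases $e=r$ on $S$ and $\deg e\le t-2$. The coefficient of $x^j$ in $e$ is $\rho^{t-j}$ times an integer, and the moduli of these integers sum to at most $A$. Hence $D_{t-1}\le A\rho^2$, and $D_t\le A\rho^2$ if the instance is solvable.

For lower bounds we use the divided difference on $S$. It annihilates $x^j$ for $j<|S|-1$. It maps $x^{|S|-1+j}$ to the complete symmetric function of degree $j$ in the nodes, whose modulus is at most $(mM\rho)^j\le2^{-j}$. As a functional on $\PP^n$ it therefore has norm at most two. Its value at $r$ is $\rho(\Sigma_S-B)$ if $|S|=t$, and $1$ if $|S|=t+1$. Hence $D_{t+1}\ge\frac12$, and $D_t\ge\rho/2$ if the instance is unsolvable.

Lemma~\ref{l:lin} applies with $H=\rho^{-m}$. Put
\[
\gamma=\rho^2H^{-C-2},\qquad f=q^2+\gamma r,\qquad\epsilon=3A\gamma\rho^2=\tfrac3{16}\,2^{-n^c}\gamma\rho .
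\]
These data are computable in polynomial time, and the error in the lemma is at most $\gamma\rho^2$. Let $s=t$ if the instance is solvable and $s=t-1$ otherwise. In either case
\begin{equation}\label{gap}
d_s(f)~<~\epsilon,\qquad d_{s+1}(f)~\ge~\gamma\rho/3~>~(2^{n^c}+1)\,\epsilon .
\end{equation}
The same inequalities hold for the pair $(q,\gamma(r+x^mq))$. Taking $k=t$ proves (i).

Let $\tilde f\in\X_s$ satisfy $\|f-\tilde f\|<\epsilon$. By (\ref{gap}) and Lemma~\ref{l:lin}(i), every polynomial of degree $n$ within $2^{n^c}\epsilon$ of $\tilde f$ has at most $s$ double roots and no root of higher multiplicity. In particular, $\tilde f$ has exactly $s$ double roots. By splitting some of them, we see that $\tilde f$ lies in the closure of the manifold of each such polynomial. Thus $\theta_{\tilde f}\ge2^{n^c}\epsilon$. The promise in (ii) always holds, and the answer $s$ decides the instance. By (E), every polynomial satisfying the promise gives the same answer.

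For (iii), take any $S$ of size $t-1$ with the interpolant $e$ above. Formula (\ref{construct}) produces, in polynomial time, a rational $g\in\X_{t-1}$ with $\|f-g\|<\epsilon$. An exact GCD computation tells whether $g\in\X_t$, in which case the instance is solvable. Suppose $g\notin\X_t$. If the instance is solvable, then $g$ is within $2\epsilon$ of $\X_t$, so $\theta_g<2\epsilon$. If it is unsolvable, the preceding paragraph gives $\theta_g\ge2^{n^c}\epsilon$. Carrying out the construction with $c+1$ in place of $c$ proves (iii).
\foorp

\section{A quasi-polynomial lower bound}\label{s:eth}

The instances of \S\ref{s:np} have many more digits than roots. We now turn to data with $O(\log n)$ digits, for which Theorem~\ref{t:alg} gives the time $\exp O(\log^3n)$.

The {\bf Exponential Time Hypothesis} (ETH) asserts that, for some $c>0$, 3-SAT in $v$ variables cannot be decided in time $O(2^{cv})$. By the Sparsification Lemma \cite{IPZ}, it implies that for some constant $\Delta$ there is no $2^{o(v)}$ algorithm for formulas in which each variable occurs in at most $\Delta$ clauses.

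We first compress such a formula into $O(\sqrt v)$ equations whose numbers have about $\sqrt v$ digits. The idea is that polynomial interpolation transposes a matrix of residues.

\begin{lemma}\label{l:items}
Given such a formula, let $m=3\Delta\lceil\sqrt v\,\rceil$. In time $2^{O(m\log^2m)}$ one can construct a set $\mathcal A$ of $2m$ positive integers bounded by $2^{O(\log^2m)}$, a list of {\em items} $(a,w)\in\mathcal A\times\Z$, and integers $\tau_0,\dots,\tau_{m-1}$, where all $|w|$ and $|\tau_j|$ are at most $2^{O(m\log^2m)}$, with the following properties. The formula is satisfiable if and only if some $2m$ items satisfy
\begin{equation}\label{moments}
\sum w\,a^j~=~\tau_j\qquad(0\le j<m).
\end{equation}
Every such selection uses each $a\in\mathcal A$ exactly once.
\end{lemma}

\proof
Divide the variables into $m$ groups, some possibly empty, of size at most $\lceil\sqrt v\,\rceil$. Each clause shares a group with fewer than $m$ other clauses. Greedily color the clauses with $m$ colors so that each group meets at most one clause of each color.

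An assignment to group $i$ defines a row $(e_{i1},\dots,e_{im})$ of zeros and ones, where $e_{ij}=1$ when the assignment makes a literal true in a clause of color $j$. Call these rows valid for the index $i$. Call a column of zeros and ones valid for the index $j$ if every clause of color $j$ meets a group $i$ with $e_{ij}=1$. The formula is satisfiable exactly when some $m\times m$ matrix has valid rows and valid columns.

For $X\ge y\ge2$, the number of positive integers up to $X$ without a prime factor above $y$ is $O(X\exp(-\log X/(2\log y)))$; see \cite[Theorem III.5.1]{Ten}. For $y=2m$ and a suitable $X=2^{O(\log^2m)}$, this number is less than $X/8m$. A search therefore finds $T\le X$ such that each $T+\nu$ with $|\nu|<m$ is positive and has a prime factor $\pi_\nu>2m$. These primes are distinct, and $T>2m$. Put
\[
\mathcal A=\{1,\dots,m\}\cup\{T+1,\dots,T+m\},\qquad Q=\prod_{|\nu|<m}(T+\nu),\qquad Y=m(T+m)^mQ .
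\]

Let $P$ have degree less than $m$ and take integer values at $1,\dots,m$. By Newton's formula, $P$ is integer-valued and $(m-1)!\,P\in\Z[x]$. Since $\pi_{j-i}$ divides $(T+j)-i$ and does not divide $(m-1)!$,
\begin{equation}\label{transpose}
P(T+j)~\equiv~P(i)\pmod{\pi_{j-i}}\qquad(1\le i,j\le m).
\end{equation}
Let $\mathcal L_i$ consist of the integers $y$ with $|y|\le Y$ whose residues $(y\bmod\pi_{j-i})_j$ form a valid row $i$. Let $\mathcal L_{T+j}$ consist of those whose residues $(y\bmod\pi_{j-i})_i$ form a valid column $j$.

If $P(a)\in\mathcal L_a$ for all $a\in\mathcal A$, then (\ref{transpose}) gives a valid matrix. Conversely, given a valid matrix, encode row $i$ in an integer $P(i)\in[0,Q)$ by the Chinese Remainder Theorem. The interpolant $P$ satisfies $|P(T+j)|\le Y$ by Lagrange's formula, and $P(T+j)\in\mathcal L_{T+j}$ by (\ref{transpose}). Thus the formula is satisfiable exactly when some polynomial of degree less than $m$ passes through all the lists.

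The numbers $c_a=(m-1)!\,Q/\prod_{a'\ne a}(a-a')$, with $a'$ running over $\mathcal A$, are nonzero integers. Values $(y_a)_{a\in\mathcal A}$ come from a polynomial of degree less than $m$ if and only if
\begin{equation}\label{check}
\sum_{a\in\mathcal A}c_ay_aa^j=0\qquad(0\le j<m).
\end{equation}
Necessity follows by taking the divided difference of $x^jP$ on $\mathcal A$, and sufficiency by counting dimensions.

Let $B$ be an integer to be chosen. For each $y\in\mathcal L_a$ create an item $(a,w)$, with $w=c_ay+B$ if $a\le m$ and $w=c_ay+B^2$ if $a>T$. Put $\tau_j=B\sum_{a\le m}a^j+B^2\sum_{a>T}a^j$. For a selection of $2m$ items, of which $n_a$ have first entry $a$, equation (\ref{moments}) reads
\[
\sum c_aya^j+B\sum_{a\le m}(n_a-1)a^j+B^2\sum_{a>T}(n_a-1)a^j~=~0 .
\]
Choose $B=2^{O(m\log^2m)}$ larger than the possible moduli of the three sums. The equation then holds only if all three vanish. For $0\le j<m$, the last two form nonsingular Vandermonde systems, which force $n_a=1$. The first then becomes (\ref{check}).
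\foorp

In the next proof the items become nearly double roots on the unit circle. They are placed so that, to first order, they do not influence one another directly. They interact through $m$ further roots inside the disc, which impose the equations (\ref{moments}).

\begin{theorem}[Quasi-Polynomial Lower Bound Theorem]\label{t:eth}
Assume ETH. There is a constant $C_1$ such that no algorithm running in time
\[
\exp\,o\Big(\frac{\log^2n}{(\log\log n)^4}\Big)
\]
computes $d_k(f)$ within $n^{-C_1}$, given $k$ and a univariate polynomial $f$ of degree $n$ with $\|f\|\le1$ and coefficients of $O(\log n)$ bits. The same holds for pairs of degrees at most $n$.
\end{theorem}

\proof
Take the output of Lemma~\ref{l:items}. Let $G=2^{\Theta(m\log^2m)}$ be an integer exceeding the number of items and all the quantities $|w|$, $|\tau_j|$, $|a+\ii|^m$ and $4^m$. The notation $O^*$ hides factors $G^{O(1)}$. Let $\kappa$ be a large integer constant, on which the hidden exponents do not depend. Put
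\[
\lambda=G^{-\kappa},\qquad L=\lambda^{-2},\qquad n=3L-1,\qquad k=3m,
\]
\[
q=(x^L-1)(x^m-2^{-m}),\qquad h=2x^{L-2m-1}-1 .
\]
Then $n=2\deg q+\deg h$, and all roots of $qh$ lie in the closed unit disc. At a root of any of the three binomials, its derivative has modulus at least $2^{-m}$ and the other two binomials have modulus at least $\frac14$. Thus $q$ and $h$ meet the hypotheses of Lemma~\ref{l:lin} with $H=n^{O(1)}$. The letter $\beta$ will denote a root of $x^m-2^{-m}$.

{\em Construction of $r$.} For $|\zeta|=1$, the polynomial
\[
V_\zeta(x)~=~\frac{1}{1-2^{-m}\bar\zeta^{\,m}}\sum_{j<m}\bar\zeta^{\,j}x^j
\]
satisfies $V_\zeta(\beta)=1/(1-\bar\zeta\beta)$. It depends on $\zeta$ with Lipschitz constant $O^*(1)$. For $a\in\mathcal A$ put $\zeta_a=(a+\ii)/(a-\ii)$. The coefficient of $x^j$ in $V_{\zeta_a}$ is
\[
\mu_a\,(a-\ii)^j(a+\ii)^{m-1-j},\qquad\mbox{where}\quad\mu_a=\frac{(a+\ii)^{1-m}}{1-2^{-m}\bar\zeta_a^{\,m}} .
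\]
Both $|\mu_a|$ and its reciprocal are $O^*(1)$. As polynomials in $a$, the products $(a-\ii)^j(a+\ii)^{m-1-j}$ form a basis in degrees below $m$. The matrices converting this basis to the monomials and back have entries at most $2^m$ in modulus, as one sees by writing $a$ and $1$ as combinations of $a\pm\ii$. Hence there is a linear isomorphism $\Phi:\PP^{m-1}\to\C^m$ with $\|\Phi\|,\|\Phi^{-1}\|=O^*(1)$ and
\[
\Phi V_{\zeta_a}=\mu_a\mathbf v_a,\qquad\mathbf v_a=(1,a,\dots,a^{m-1}).
\]

Assign to each item $(a,w)$ its own $L$-th root of unity $\zeta$ with $|\zeta-\zeta_a|=O^*(1/L)$. At this point prescribe the unimodular value
\[
r(\zeta)=\frac{|\mu_a|}{\mu_a}\exp\Big(\frac{\ii\lambda w}{|\mu_a|}\Big).
\]
Since $1/L=\lambda^2$, we obtain
\begin{equation}\label{item}
r(\zeta)\,\Phi V_\zeta~=~(|\mu_a|+\ii\lambda w)\,\mathbf v_a+O^*(\lambda^2).
\end{equation}
At all other $L$-th roots of unity prescribe $r(\zeta)=2$. With $\tau=(\tau_0,\dots,\tau_{m-1})$, prescribe finally
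\[
r(\beta)=\frac{1-\beta^{3L}}{3L}\,R_0(\beta),\qquad R_0=\Phi^{-1}\Big(\sum_{a\in\mathcal A}|\mu_a|\mathbf v_a+\ii\lambda\tau\Big).
\]
Let $r$ be the interpolant of these values at the roots of $q$. Lagrange's formula and (\ref{div}) give $\|r\|\le n^{O(1)}$.

{\em Evaluation of $D_k$.} For $\zeta^L=1$ put $K_\zeta=\frac1{3L}\sum_{j<3L}\bar\zeta^{\,j}x^j\in\PP^n$. The inner product of $e\in\PP^n$ with $K_\zeta$ is $e(\zeta)/3L$. Moreover $K_\zeta(\zeta)=1$, and $K_\zeta$ vanishes at the other $L$-th roots of unity. These polynomials are thus orthogonal, with $\|K_\zeta\|^2=1/3L$.

Let $S$ be a set of $3m$ roots of $q$, and let $S_0$ be its part on the unit circle, so that $|S_0|\ge2m$. Every interpolant of $r$ on $S$ has the form $\sum_{\zeta\in S_0}r(\zeta)K_\zeta+e_1$, where $e_1$ vanishes on $S_0$. The summands are orthogonal, and so
\begin{equation}\label{split}
3L\,D(S)^2~=~\sum_{\zeta\in S_0}|r(\zeta)|^2+3L\min\|e_1\|^2 .
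\end{equation}
The first sum is at least $2m+1$ unless $S_0$ consists of exactly $2m$ item roots. Assume that it does. Then the sum is $2m$, and $S$ contains every $\beta$. Since $K_\zeta(\beta)=(1-\beta^{3L})V_\zeta(\beta)/3L$, the remaining conditions on $e_1$ are
\[
e_1(\beta)=\frac{1-\beta^{3L}}{3L}\,R(\beta),\qquad\mbox{where}\quad R=R_0-\sum_{\zeta\in S_0}r(\zeta)V_\zeta .
\]

We have $|e_1(\beta)|\le2\|e_1\|$, and Parseval's identity gives $\|U\|\le2^m\max_\beta|U(\beta)|$ for $U\in\PP^{m-1}$. Hence $\|R\|=O^*(L\|e_1\|)$. Conversely, the conditions can be met by $e_1=(1-x^L)U$ with $U\in\PP^{m-1}$, and this choice has norm $O^*(\|R\|/L)$. The last term in (\ref{split}) is therefore within a factor $G^{O(1)}$ of $\|R\|^2/L$.

Let $n_a$ count the selected items with first entry $a$. By (\ref{item}),
\[
\Phi R~=~\sum_{a\in\mathcal A}(1-n_a)|\mu_a|\mathbf v_a+\ii\lambda\Big(\tau-\sum w\,\mathbf v_a\Big)+O^*(\lambda^2).
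\]
If the formula is satisfiable, Lemma~\ref{l:items} provides a selection for which both main terms vanish, so $\|R\|=O^*(\lambda^2)$. If it is unsatisfiable, the integer vector in parentheses is nonzero for every selection. The first term is real, so $\|\Phi R\|\ge\lambda-O^*(\lambda^2)$. Hence $3LD_k^2-2m$ is at most $G^{O(1)}L^{-3}$ in the first case and at least $G^{-O(1)}L^{-2}$ in the second. For $\kappa$ large, the two cases give respectively
\[
3LD_k^2\le2m+L^{-5/2}\qquad\mbox{and}\qquad3LD_k^2\ge2m+2L^{-5/2}.
\]
The corresponding thresholds for $D_k$ differ by at least $n^{-4}$.

{\em Conclusion.} Apply Lemma~\ref{l:lin} with $H=n^{O(1)}$ and $\gamma=H^{-C}n^{-5}$. For $f=q^2h+\gamma r$, the values of $d_k(f)$ in the two cases are separated by a known interval of length at least $\gamma n^{-4}/2$. The same is true for the pair $(q,\gamma(r+x^{n-\deg q}q))$. The distance $d_k$ is homogeneous and $1$-Lipschitz. We can therefore scale the data to norm below one and round to $O(\log n)$ bits, keeping the degrees and a separation greater than $2n^{-C_1}$.

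The construction takes time $n^{O(1)}$, and $\log n=\Theta(\sqrt v\,\log^2v)$. Consequently $\log^2n/(\log\log n)^4=\Theta(v)$. An algorithm as in the statement would decide the formula in time $2^{o(v)}$, contrary to ETH.
\foorp

\section{Conclusions}

Multiple roots and GCDs of inexact univariate polynomials can be computed with a global guarantee in time quasi-polynomial in the degree and the reciprocal of the accuracy. Polynomial time in these two quantities is impossible under ETH. Polynomial time in the degree and the number of digits is impossible unless $\mathrm P=\mathrm{NP}$, and for multiple roots this is so even far inside the window where the data determine the multiplicities.

The algorithm is a complexity result. It has not been implemented and is not meant to compete with the local methods in use. The exponent of $\log n$ remains undetermined between two and three. The lower bound of \S\ref{s:eth} concerns the distances $d_k$ for arbitrary data. It leaves open whether polynomial time suffices under the promise of Corollary~\ref{c:rec} when $\eta$ is at least an inverse polynomial in the degree.

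\begin{thebibliography}{99}\small

\bibitem{AIM} S. Aaronson, R. Impagliazzo and D. Moshkovitz, AM with multiple Merlins, Proc. IEEE Conference on Computational Complexity (2014), 44--55.

\bibitem{Arora} S. Arora, Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems, J. ACM 45 (1998), 753--782.

\bibitem{CM} Q. Cheng and E. Murray, On deciding deep holes of Reed--Solomon codes, Proc. TAMC 2007, Lecture Notes in Comput. Sci. 4484, 296--305.

\bibitem{CGTW} R. M. Corless, P. M. Gianni, B. M. Trager and S. M. Watt, The singular value decomposition for polynomial systems, Proc. ISSAC (1995), 195--207.

\bibitem{EGL} I. Z. Emiris, A. Galligo and H. Lombardi, Certified approximate univariate GCDs, J. Pure Appl. Algebra 117/118 (1997), 229--251.

\bibitem{GR} L. Greengard and V. Rokhlin, A fast algorithm for particle simulations, J. Comput. Phys. 73 (1987), 325--348.

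\bibitem{GV} V. Guruswami and A. Vardy, Maximum-likelihood decoding of Reed--Solomon codes is NP-hard, IEEE Trans. Inform. Theory 51 (2005), 2249--2256.

\bibitem{IPZ} R. Impagliazzo, R. Paturi and F. Zane, Which problems have strongly exponential complexity?, J. Comput. System Sci. 63 (2001), 512--530.

\bibitem{Kahan} W. Kahan, Conserving confluence curbs ill-condition, Technical Report 6, Computer Science, University of California, Berkeley, 1972.

\bibitem{KYZ} E. Kaltofen, Z. Yang and L. Zhi, Approximate greatest common divisors of several polynomials with linearly constrained coefficients and singular polynomials, Proc. ISSAC (2006), 169--176.

\bibitem{KL} N. K. Karmarkar and Y. N. Lakshman, On approximate GCDs of univariate polynomials, J. Symbolic Comput. 26 (1998), 653--666.

\bibitem{LZ} Z. Li and L. Zhi, Computing the nearest singular univariate polynomials with given root multiplicities, Theoret. Comput. Sci. 479 (2013), 150--162.

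\bibitem{Mahler} K. Mahler, On some inequalities for polynomials in several variables, J. London Math. Soc. 37 (1962), 341--344.

\bibitem{Hinf} Scalar $H_\infty$ rational approximation is NP-hard, preprint, arXiv:2612.46146.

\bibitem{Ten} G. Tenenbaum, {\em Introduction to Analytic and Probabilistic Number Theory}, 3rd ed., American Mathematical Society, 2015.

\bibitem{WZ} W. Wu and Z. Zeng, The numerical factorization of polynomials, Found. Comput. Math. 17 (2017), 259--286; arXiv:2103.04888.

\bibitem{Z05} Z. Zeng, Computing multiple roots of inexact polynomials, Math. Comp. 74 (2005), 869--903.

\bibitem{Z11} Z. Zeng, The numerical greatest common divisor of univariate polynomials, Contemp. Math. 556 (2011), 187--217.

\bibitem{ZW} L. Zhi and W. Wu, Nearest singular polynomials, J. Symbolic Comput. 26 (1998), 667--675.

\end{thebibliography}
\end{document}
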